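# A Short Proof of the Approximation Theorem for Concave Mixed-Integer Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Del Pia proved that an $\epsilon$-approximate solution to a rational Concave Mixed-Integer Quadratic Programming problem with $p$ integer variables and $k$ negative eigenvalues can be found by solving $O(2^p\lceil\sqrt{k/\epsilon}\rceil^k)$ mixed-integer linear programs with $p$ integer variables. We give a short proof of this theorem, with the same bound and with detection of infeasible and unbounded instances. We keep Del Pia's parity argument, but we minimize tangent overestimators over the whole feasible region instead of underestimators over the cells of a mesh. One chain of inequalities then bounds the error and certifies that the problem is bounded.

*Key words:* mixed-integer quadratic programming; concave minimization; approximation algorithms

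## 1 Introduction

A *Mixed-Integer Quadratic Programming* (MIQP) problem has the form

$$
\begin{aligned}
\text{minimize}\quad & g(x):=x^\top Hx+h^\top x\\
\text{subject to}\quad & x\in F:=\{x\in\mathbb Z^p\times\mathbb R^{n-p}: Wx\ge w\},
\end{aligned}
\tag{1}
$$

where $H,h,W,w$ are rational and $H$ is symmetric. We consider *Concave MIQP*, in which $H$ is negative semidefinite. We write $k$ for the number of negative eigenvalues of $H$, which is also its rank.

For $k=0$, problem (1) is a Mixed-Integer Linear Programming (MILP) problem, and Lenstra's algorithm [10] solves it in polynomial time when $p$ is fixed. For $k=1$ it is $\mathcal{NP}$-hard even without integer variables [14]. Del Pia [3] showed that it can nevertheless be approximated efficiently when $p$ and $k$ are fixed and $n$ is arbitrary. The purpose of this paper is to give a simpler proof of his result.

### 1.1 Our contribution

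Let $g_{\inf}$ and $g_{\sup}$ be the infimum and the supremum of $g$ on $F$. Problem (1) is *infeasible* if $F=\emptyset$ and *unbounded* if $g_{\inf}=-\infty$. In the remaining case, a point $x^\diamond\in F$ is an *$\epsilon$-approximate solution* if

$$
g(x^\diamond)-g_{\inf}\le\epsilon\,(g_{\sup}-g_{\inf}).
$$

We allow $F$ to be unbounded and $g_{\sup}$ to be $+\infty$.

**Theorem 1** (Del Pia [3]). *There is an algorithm that, given a Concave MIQP* (1) *and a rational $\epsilon\in(0,1]$, finds an $\epsilon$-approximate solution, or correctly reports that* (1) *is infeasible, or correctly reports that it is unbounded. It runs in time*

$$
O\left(2^p\left\lceil\sqrt{\frac k\epsilon}\right\rceil^k\tau\right),
$$

*where $\tau$ is the time needed for one MILP with $p$ integer variables and of the same size as* (1).

The accounting is the one used in [3]. The MILPs, there and here, contain computed coefficients, so "the same size" means polynomially bounded in the size of (1) and in $\log(1/\epsilon)$. The rational arithmetic that accompanies each MILP is charged to $\tau$. Solving a MILP means reporting that it is infeasible, reporting that it is unbounded, or returning an optimal solution of polynomial size. For $k=0$, the $k$-th power is read as $1$.

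The proof in [3] approximates $g$ from below. Each affine underestimator is valid only on one cell of a mesh, so the feasible region is cut into pieces. We approximate $g$ from above by its tangents. A tangent lies above $g$ everywhere, so it can be minimized over all of $F$. It has to be accurate only at the point against which we compare, and it does not matter where its minimizer lands. Our proof does without the following parts of [3].

(i) *The characterization of unbounded instances* [3, Proposition 1]. Its proof uses a value function, the polyhedrality of mixed-integer hulls, and a theorem of Vavasis on rays of unbounded quadratic programs. Here, boundedness follows from the error estimate itself.

(ii) *The subregions, subcubes and underestimators* [3, Sections 2.3 and 2.4]. We form no restricted quadratic problems and add no inequality to $Wx\ge w$. The error of a tangent is given by its definition, equation (3) below.

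(iii) *The changes of coordinates.* We need no general mixed-integer lattices, no rescaling to a unit cube, and no special treatment of ranges of length zero.

Besides the MILP subroutine that appears in the statement, we use only Gaussian elimination and the fact that an unbounded linear program has an improving ray.

### 1.2 Related approximation algorithms

The case $p=0$ of Theorem 1 is due to Vavasis [16]. Del Pia first treated integer variables by a flatness recursion [2], and then obtained the factor $2^p$ by a parity argument [3]. We take from [3] the rational diagonalization, the ranges computed on each parity class, the mesh size, and the midpoint inequality in Claim 3. The last two go back to [16].

Later work of Del Pia covers indefinite objectives that are bounded below on $F$, with $p$ fixed and with either the rank [4] or the number of negative eigenvalues [5] fixed. These algorithms again use meshes and underestimators, together with ellipsoidal rounding and flatness.

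Treating a concave function as a minimum of affine functions is a classical idea. Magnanti and Stratila [12] approximate separable concave costs by tangents. Kelner and Nikolova [8], Goyal and Ravi [6], and Mittal and Schulz [13] reduce classes of low-rank quasi-concave problems to linear optimization. The method closest to our linearization step is that of Iyer and Bilmes [7]; see also [9]. For sums of a few monotone concave functions of linear forms, they minimize every combination of affine pieces over the unchanged feasible set and obtain a multiplicative guarantee. For continuous quadratic programs with few negative eigenvalues, reformulations of the type (3) are used by Luo, Bai, Lim and Peng [11] and by Cen and Xia [1].

Thus neither tangents nor parity classes are new. Our contribution is to show that together they give all of Theorem 1, including the detection of unboundedness.

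## 2 Description of the algorithm

This section proves Theorem 1. If $k=0$, then (1) is a single MILP. We therefore assume $k\ge1$, and we set $m:=\lceil\sqrt{k/\epsilon}\rceil$.

### 2.1 Diagonalization

Completing squares gives rational numbers $d_j>0$ and rational vectors $a_j$ such that

$$
g(x)=h^\top x-\sum_{j=1}^k d_j\,(a_j^\top x)^2. \tag{2}
$$

We recall the standard procedure. A nonzero positive semidefinite matrix $Q$ has a diagonal entry $Q_{ii}>0$. Put $a:=Qe_i$, $d:=1/Q_{ii}$ and $Q':=Q-d\,aa^\top$. Then $x^\top Q'x=\min_t\,(x+te_i)^\top Q(x+te_i)\ge0$. The kernel of $Q'$ contains both $\ker Q$ and $e_i\notin\ker Q$, so the rank drops by one. Starting from $Q=-H$, we obtain (2) after $k$ steps. This is Gaussian elimination, so it takes polynomial time and produces numbers of polynomial size [15, Section 3.3].

For $c\in\mathbb Q^k$, define the *tangent*

$$
g_c(x):=g(x)+\sum_{j=1}^k d_j\,(a_j^\top x-c_j)^2. \tag{3}
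$$

By (2) the quadratic terms cancel, so $g_c$ is affine. Moreover, $g_c\ge g$ on $\mathbb R^n$.

### 2.2 Decomposition and linearization

The feasible region is the union of the *parity classes*

$$
F^v:=\{x\in F: x_i\equiv v_i \ (\mathrm{mod}\ 2),\ i=1,\dots,p\},\qquad v\in\{0,1\}^p.
$$

After the substitution $x_i=2z_i+v_i$ for $i\le p$, optimizing a linear function over $F^v$ is a MILP with $p$ integer variables.

**Algorithm.** Perform the following two steps for each $v\in\{0,1\}^p$.

1. For $j=1,\dots,k$, solve
$$
l_j^v:=\min\{a_j^\top x:x\in F^v\},\qquad u_j^v:=\max\{a_j^\top x:x\in F^v\}.
$$
If $F^v$ is empty, pass to the next $v$.

2. Divide each interval $[l_j^v,u_j^v]$ into $m$ equal parts, possibly of length zero, and let $G_j^v$ be the set of their midpoints. For every $c\in G_1^v\times\dots\times G_k^v$, compute and store a minimizer $x^c$ of $g_c$ over $F$.

If any of these MILPs is unbounded, stop and report that (1) is unbounded. If every $F^v$ is empty, report that (1) is infeasible. Otherwise, return a stored point $x^\diamond$ with the least value of $g$.

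### 2.3 Unbounded instances

The algorithm reports infeasibility exactly when $F=\emptyset$. We now check the other report.

**Claim 1.** *If one of the MILPs is unbounded, then* (1) *is unbounded.*

*Proof of claim.* In Step 2, this follows from $g\le g_c$. In Step 1, some $a_j^\top x$ is unbounded on $F^v$, and hence on the rational polyhedron $\{x:Wx\ge w\}$. By linear programming duality [15, Chapter 7], there is a rational vector $r$ with $Wr\ge0$ and $a_j^\top r\ne0$. Scale $r$ to be integral, and take $x\in F^v$. Then $x+tr\in F$ for $t=0,1,2,\dots$. By (2), the coefficient of $t^2$ in $g(x+tr)$ is negative, so $g(x+tr)\to-\infty$. $\diamond$

### 2.4 Approximation

Suppose now that the algorithm returns $x^\diamond$. We do not assume that (1) is bounded. For each nonempty class $F^v$, put

$$
\gamma_j^v:=\tfrac14\,d_j\,(u_j^v-l_j^v)^2,\qquad j=1,\dots,k.
$$

**Claim 2.** *Every $x\in F^v$ satisfies $g(x^\diamond)\le g(x)+\frac1{m^2}\sum_{j=1}^k\gamma_j^v$.*

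*Proof of claim.* Since $a_j^\top x\in[l_j^v,u_j^v]$, we can choose $c_j\in G_j^v$ with $|a_j^\top x-c_j|\le(u_j^v-l_j^v)/(2m)$. Then

$$
g(x^\diamond)\;\le\; g(x^c)\;\le\; g_c(x^c)\;\le\; g_c(x)\;\le\; g(x)+\frac1{m^2}\sum_{j=1}^k\gamma_j^v.
$$

The four inequalities use, in order, the choice of $x^\diamond$, the bound $g\le g_c$, the optimality of $x^c$, and (3). $\diamond$

There are finitely many classes, so Claim 2 shows that $g_{\inf}$ is finite. In particular, the algorithm never returns a point on an unbounded instance. It remains to compare the error with $g_{\sup}-g_{\inf}$, which we do by the midpoint argument of [16, 3].

**Claim 3.** *For every nonempty $F^v$ and every $j$, we have $\gamma_j^v\le g_{\sup}-g_{\inf}$.*

*Proof of claim.* Let $x^0,x^1\in F^v$ be the points found in Step 1 that attain $l_j^v$ and $u_j^v$. Their midpoint $x^\bullet$ satisfies $Wx^\bullet\ge w$. Its first $p$ coordinates are integers, because $x^0$ and $x^1$ have the same parities. Hence $x^\bullet\in F$, and (2) gives

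$$
g_{\sup}-g_{\inf}\;\ge\; g(x^\bullet)-\frac{g(x^0)+g(x^1)}2\;=\;\frac14\sum_{i=1}^k d_i\,\big(a_i^\top(x^1-x^0)\big)^2\;\ge\;\gamma_j^v. \qquad\diamond
$$

By Claims 2 and 3, every $x\in F$ satisfies

$$
g(x^\diamond)-g(x)\le\frac k{m^2}\,(g_{\sup}-g_{\inf})\le\epsilon\,(g_{\sup}-g_{\inf}).
$$

Taking the supremum over $x\in F$ shows that $x^\diamond$ is an $\epsilon$-approximate solution.

### 2.5 Running time

The algorithm solves at most $2^p(2k+m^k)$ MILPs. We have $k\le m^k$, since $m\ge1$ always and $m\ge2$ when $k\ge2$. The number of MILPs is therefore at most $3\cdot2^pm^k$.

Each MILP has $n$ variables, $p$ of them integer, and its constraints are those of (1), up to the substitution $x_i=2z_i+v_i$. Its objective is either $a_j^\top x$ or, up to a constant, $(h-2\sum_j d_jc_ja_j)^\top x$. The data $d_j,a_j,l_j^v,u_j^v$ have polynomial size, so each objective has size polynomial in the size of (1) and in $\log m$. The total time is $O(2^pm^k\tau)$, which completes the proof of Theorem 1. $\square$
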